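\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Wup}{W_{\mathrm{up}}}
\newcommand{\Wdn}{W_{\mathrm{down}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Sym}{\operatorname{Sym}}

\title{Which Neurons Can Absorb a Skip Connection?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With the standard activations, a bias-free residual block $x\mapsto x+\MLP(x)$ on $\R^d$ almost never equals a residual-free MLP of the same width. We ask whether some other neuron would make the skip redundant. For all locally Lipschitz neurons with $k$ inputs, with or without biases, there is a dichotomy. Either the neuron passes shifts along some direction straight to its output, as maxout does, and it absorbs the skip from width $d$ on, or absorption has measure zero at every width up to $d^2/(2k+2)-(k+1)d$. The leading constant is optimal for every $k$. For ungated and gated MLPs with any continuous non-polynomial activation, we compute the exact width at which absorption acquires positive measure. It is infinite for the standard activations, which settles the biased case, and it is never below $d^2$. The activation $z\log|z|$ absorbs the skip for almost all weights at width $d^2$.
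\end{abstract}

\section{Introduction}

Skip connections were introduced to make deep networks trainable \cite{he}, and recent work shows that transformers can be trained without them \cite{ji}. Mijoski and Karbevski \cite{mk} asked whether a skip can also be removed without changing the function. They call the skip \emph{absorbed} if there are weights $\theta'$, of the same shape as $\theta$, with
\begin{equation}\label{eq:absorb}
x+\MLP_\theta(x)=\MLP_{\theta'}(x)\qquad\forall\,x\in\R^d.
\end{equation}
For bias-free MLPs they proved that this never happens with $\relu^2$, ReGLU, SwiGLU or GeGLU, and that it happens only on a null set of weights with ReLU or GELU. Their proofs use homogeneity, a vanishing Jacobian at the origin, and the identity $\sigma(z)-\sigma(-z)=z$. Each is a special feature of the activation at hand.

We make the neuron the unknown. Which neurons satisfy \eqref{eq:absorb} on a set of weights of positive measure, and from which width? If a well-chosen activation or gate could do so at a practical width such as $4d$, the results of \cite{mk} would only reflect current design choices. We show that none can, unless the neuron already has a skip inside it. At widths of order $d^2$ the answer changes, and explicit activations absorb the skip for almost all weights.

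\paragraph{Relation to identifiability and symmetry.}
Affine symmetries of the activation are the classical source of non-uniqueness in neural networks \cite{sussmann,vlacic}. The linear term left by a sign flip appears in \cite{petzka,martinelli}, and it drives the width count of \cite[Lemma~B.3]{grillo} and the characterization in \cite{mk}. Yamins and Nayebi \cite{yamins} discuss which parts of a residual branch can be moved into the skip. The closest work on general activations is \cite{conservation}. It calls a piecewise analytic activation \emph{resonant} if it solves a first-order equation like \eqref{eq:res} below, and shows that two-layer networks have conservation laws only in that case. We borrow the name. Resonance turns out to be necessary for absorption but not sufficient: ReLU is resonant. For neurons with several inputs we adapt the stationarity lemma of Blomenhofer and Casarotti \cite{bc}, which goes back to \AA dlandsvik and Nenashev.

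\paragraph{Contributions.}
Below width $d^2/(2k+2)-(k+1)d$, a $k$-input neuron absorbs the skip on a set of positive measure only if it carries a skip itself (Theorem~\ref{thm:dich}). Quadratic neurons show that this range is asymptotically optimal (Proposition~\ref{prop:sharp}). For ungated and gated MLPs with a continuous non-polynomial activation, we give the exact absorption condition (Proposition~\ref{prop:cond}) and the exact threshold width (Theorem~\ref{thm:threshold}). This extends generic disjointness to MLPs with biases, a case left open in \cite{mk} (Corollary~\ref{cor:standard}), and produces activations for which the two families generically coincide (Corollary~\ref{cor:ae}). The appendices contain all proofs.

\section{Setup}

A \emph{neuron} is a continuous function $\varphi:\R^k\to\R$. An MLP of width $N$ with this neuron is a map
\[
\MLP_\theta(x)=c+\sum_{i=1}^N u_i\,\varphi(W_ix+b_i),\qquad u_i,c\in\R^d,\quad W_i\in\R^{k\times d},\quad b_i\in\R^k .
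\]
The $u_i$ are the columns of $\Wdn$. \emph{Without biases} means that $c$ and all $b_i$ are zero on both sides of \eqref{eq:absorb}. Every result holds both with and without biases, and we indicate where the two settings differ. \emph{Ungated} MLPs have $\varphi(z)=\sigma(z)$, and there we stack the $W_i$ into $\Wup$. \emph{Gated} MLPs \cite{shazeer} have $\varphi(z_1,z_2)=\sigma(z_1)z_2$.

\paragraph{Problem setup.}
Let $\A_N$ be the set of weights $\theta$ of width $N$ for which \eqref{eq:absorb} has a solution $\theta'$. It is the projection of a closed set, hence Lebesgue measurable, and we ask when it has positive measure. As noted in \cite{mk}, negating the outputs exchanges the roles of $\theta$ and $\theta'$. So the same set also tells us which residual-free MLPs are residual blocks.

\paragraph{Symmetries and defects.}
Let $\sigma:\R\to\R$ be continuous and not a polynomial. Let $\Gamma$ be the group of invertible affine maps $\gamma$ of $\R$, linear in the setting without biases, such that
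\begin{equation}\label{eq:defect}
\Delta_\gamma(z):=\chi_\gamma^{-1}\,\sigma(\gamma z)-\sigma(z)\quad\text{is a polynomial for some }\chi_\gamma\neq0 .
\end{equation}
The number $\chi_\gamma$ is unique. We call $\Delta_\gamma$ the \emph{defect} of $\gamma$. For ReLU and GELU the sign flip has defect $-z$.

\section{Arbitrary neurons: a dichotomy below quadratic width}\label{sec:dich}

We say that $\varphi$ \emph{carries a skip} if there is $a\in\R^k$ with
\[
\varphi(z+ta)=\varphi(z)+t\qquad\forall\,z\in\R^k,\ t\in\R .
\]
Examples are $z_1+\sigma(z_2)$, maxout \cite{goodfellow} and log-sum-exp. An ungated neuron carries a skip only if $\sigma$ is affine, and a gated one only if $\sigma$ is constant.

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\varphi:\R^k\to\R$ be locally Lipschitz.

(i) If $\varphi$ carries a skip, then $\A_N$ contains every $\theta$ with $\rank\Wdn=d$.

(ii) If $\varphi$ does not carry a skip and
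\begin{equation}\label{eq:range}
1\le N\le\frac{d^2}{2k+2}-(k+1)d,
\end{equation}
then $\A_N$ has measure zero. In fact, for almost every $\theta$, no residual-free MLP with neuron $\varphi$ and width less than $N+d/(2k+2)$ computes $x+\MLP_\theta(x)$.
\end{theorem}

Part~(i) is elementary and is probably folklore for maxout. The content is that nothing else works. At $N=4d$, part~(ii) applies to one-input neurons once $d\ge24$, and to two-input neurons once $d\ge42$.

\paragraph{Where the bound comes from.}
For a general $\varphi$ we cannot match the neurons on the two sides of \eqref{eq:absorb}, so we count dimensions. Averaged second derivatives of an MLP lie in a space of dimension about $d^3/2$. Perturbing one neuron moves them within a subspace of dimension about $(k+1)d$. We show that these subspaces are generically independent until they almost fill the space, which gives \eqref{eq:range}. In that range a perturbation changes the MLP by an affine map only if it changes each neuron by an affine map. A neuron without a skip supplies at most $k$ dimensions of linear maps, and $kN$ falls short of the $d^2$ that are needed.

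\begin{proposition}[Optimality]\label{prop:sharp}
Let $\varphi(z)=z_1+\omega(z)$, where $\omega$ is a nondegenerate quadratic form on $\R^k$. Then $\varphi$ does not carry a skip, and there is a constant $C_k$ such that $\A_N$ has non-empty interior whenever $d\ge k$ and $N\ge d^2/(2k+2)+C_kd$.
\end{proposition}

So the least width at which a $k$-input neuron without a skip can absorb one with positive measure is $d^2/(2k+2)+O_k(d)$. For ungated MLPs the leading term $d^2/4$ is attained by $\sigma(z)=z+z^2$. For gated MLPs the leading term $d^2/6$ is attained by the gate $1+z$.

\section{Ungated and gated activations: the exact threshold}\label{sec:exact}

In this section $d\ge2$, and $\sigma$ is continuous and not a polynomial. We write the $i$-th term of the MLP as $u_i\,\sigma(z_i(x))\,m_i(x)$ with $z_i(x)=w_i^{\top}x+b_i$. In the ungated case $m_i=1$ and we set $e:=0$. In the gated case $m_i(x)=v_i^{\top}x+b_i'$ and we set $e:=1$.

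\begin{proposition}[Absorption condition]\label{prop:cond}
Suppose there are $\gamma_1,\dots,\gamma_N\in\Gamma$ with
\begin{equation}\label{eq:cond}
\sum_{i=1}^N u_i\,\Delta_{\gamma_i}(z_i(x))\,m_i(x)=x\qquad\forall\,x\in\R^d,
\end{equation}
up to an additive constant if there are biases. Then $\theta\in\A_N$. The converse holds if the $u_i$ are non-zero, the $w_i$ are non-zero and pairwise non-collinear, and, in the gated case, $v_i\notin\R w_i$.
\end{proposition}

For ungated ReLU the defects are $0$ and $-z$, and \eqref{eq:cond} becomes the condition $\Wdn[:,S]\,\Wup[S,:]=-I_d$ of \cite{mk}. A set of positive measure requires a continuum of defects. We call $\sigma$ \emph{resonant} if, as distributions,
\begin{equation}\label{eq:res}
(\alpha z+\beta)\,\sigma'(z)-p\,\sigma(z)=q(z)
\end{equation}
for a polynomial $q$ and real numbers $\alpha,\beta,p$ with $(\alpha,\beta)\neq0$. Without biases we require $\beta=0$. By Lemma~\ref{lem:sym}, $q$ is unique up to a non-zero factor, and the resonant activations are the non-polynomial functions of the forms
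\begin{align}
\sigma(z)&=P(z)+C\exp(pz),\label{eq:exp}\\
\sigma(z_0+z)&=P(z)+C_+\relu(z)^p+C_-\relu(-z)^p+Cz^p\log|z|.\label{eq:pow}
\end{align}
Here $P$ is a polynomial. In \eqref{eq:pow}, $p>0$, and $C=0$ unless $p$ is an integer. Without biases only \eqref{eq:pow} with $z_0=0$ occurs. The threshold depends on the set of degrees
\[
J:=\begin{cases}\{\,j+e:\ z^j\text{ occurs in }q\,\}&\text{without biases},\\
\{1,\dots,\deg q+e\}&\text{with biases},\end{cases}
\]
where $J=\emptyset$ if $q=0$.

\begin{theorem}[Threshold width]\label{thm:threshold}
The set $\A_N$ has positive measure if and only if $\sigma$ is resonant, $1\in J$, and
\[
N\ge N^*:=d\sum_{j\in J}\binom{d+j-1}{j}.
\]
In that case $\A_N$ has non-empty interior. In particular, $\A_N$ has measure zero whenever $N<d^2$.
\end{theorem}

\paragraph{Where the threshold comes from.}
A resonant neuron can be rescaled or shifted continuously at the price of a polynomial. Each neuron therefore contributes one real unknown to \eqref{eq:cond}, and $N^*$ is the number of polynomial coefficients to be matched. The linear coefficients must give $I_d$ and the others must cancel. The work lies in showing that no degenerate choice of the unknowns beats this count. The table lists some values, with $\infty$ meaning measure zero at every width.

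\begin{center}
\begin{tabular}{lccc}
\hline
neuron & $q(z)$ & without biases & with biases\\
\hline
$\relu(z)$, $\relu(z)^2$ & $0$ & $\infty$ & $\infty$\\
$z\log|z|$ & $z$ & $d^2$ & $d^2$\\
$z+\relu(z)^2$ & $-z$ & $d^2$ & $d^2$\\
$z^2+\relu(z)$ & $z^2$ & $\infty$ & $d^2(d+3)/2$\\
$z+\exp z$ & $1-z$ & $\infty$ & $d^2$\\
$(1+\relu(z_1))\,z_2$ & $-1$ & $d^2$ & $d^2$\\
\hline
\end{tabular}
\end{center}

\begin{corollary}[Generic disjointness with biases]\label{cor:standard}
Let $\sigma$ be ReLU, leaky ReLU, $\relu^2$, ELU, or a smooth non-polynomial function of at most polynomial growth, such as GELU, SiLU, softplus, tanh or the sigmoid. Then $\A_N$ has measure zero for every $N$, ungated or gated, with or without biases.
\end{corollary}

\begin{corollary}[Generic coincidence]\label{cor:ae}
For the ungated activations $z\log|z|$ and $z+|z|^3$, the set $\A_N$ has measure zero if $N<d^2$ and full measure if $N\ge d^2$.
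\end{corollary}

\section{Discussion}

\paragraph{The role of width.}
A skip has no parameters, yet removing it requires the MLP to supply $d^2$ degrees of freedom. A maxout neuron has $d$ of them to spare, so $d$ neurons suffice. A resonant neuron has one, so at least $d^2$ neurons are needed. A standard neuron has none, and no equal width suffices. Theorem~\ref{thm:dich} shows that, for fixed $k$, there is no regime between linear and quadratic width. It also shows that the $d$ extra neurons needed for ReLU and GELU \cite{mk,grillo} cannot be reduced to $o(d)$ by any neuron without a skip in the range \eqref{eq:range}.

\paragraph{Removing the skip in practice.}
The positive results apply block by block. Almost every deep residual maxout network of width $N\ge d$ equals a residual-free network of the same width and depth. The same holds for $z\log|z|$ when $N\ge d^2$. In both cases the new weights come from one linear system per block. For these neurons the two architectures generically compute the same functions, so comparing them would isolate the effect of the skip on training.

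\paragraph{Open problems.}
Above the range \eqref{eq:range} we know the exact threshold only for non-polynomial ungated and gated neurons. Polynomial activations and general $k$-input neurons remain open there. We also do not treat neurons with several outputs, or normalization layers.

\appendix

\section{Proofs for Section~\ref{sec:dich}}

\subsection{Neurons that carry a skip}

If $\rank\Wdn=d$, choose $y_1,\dots,y_N\in\R^d$ with $\sum_iu_iy_i^{\top}=I_d$. Replacing $W_i$ by $W_i+ay_i^{\top}$ adds $\sum_iu_iy_i^{\top}x=x$ to the output. This proves Theorem~\ref{thm:dich}(i).

\subsection{Variations of one neuron}

Assume the hypotheses of part~(ii). Note that \eqref{eq:range} forces $d>2(k+1)^2$.

If a directional derivative $\partial_a\varphi$ equals a constant $\kappa$ almost everywhere, then $\varphi(z+ta)=\varphi(z)+\kappa t$ everywhere, because $\varphi$ is locally Lipschitz. Since $\varphi$ carries no skip, $\kappa=0$. If $a\neq0$, then $\varphi$ factors through a linear surjection $\R^k\to\R^{k-1}$. Passing to the quotient leaves the family of MLPs unchanged, null sets of weights pull back to null sets, and the claim for $k-1$ is stronger than the claim for $k$. For constant $\varphi$ the claim is trivial. So we may assume that $k\ge1$ and
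\begin{equation}\label{eq:ess}
\partial_a\varphi\text{ is not almost everywhere constant for any }a\neq0 .
\end{equation}
In particular $\varphi$ is not affine.

Call the weights $(u,W,b)$ of one neuron \emph{regular} if $u\ne0$ and $\rank W=k$. A \emph{test function} is smooth and compactly supported. For a test function $\rho$, the integral $\int u\,\varphi(Wx+b)\rho(x)\,dx$ is smooth in the regular weights: complete $W$ locally to an invertible matrix and change variables. By Rademacher's theorem and dominated convergence, its derivative in the direction $(\dot u,\dot W,\dot b)$ is $\int h\rho$, where
\[
h(x)=\dot u\,\varphi(Wx+b)+u\,\nabla\varphi(Wx+b)^{\top}(\dot Wx+\dot b).
\]
We call $h$ a \emph{variation}, and identify functions that agree almost everywhere. Without biases, $b=\dot b=0$.

Let $r$ be the dimension of the space of variations modulo constants, and $r_0$ its dimension modulo affine maps. Any two regular weights are related by an invertible linear map of the output and an invertible affine map of the input, linear if there are no biases. Hence $r$ and $r_0$ do not depend on the regular weights.

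\begin{lemma}\label{lem:one}
We have $r-k\le r_0$ and $kd+2k-1\le r\le(k+1)(d+1)$.
\end{lemma}

\begin{proof}
Let $h$ be an affine variation. For $\xi\perp u$, the function $\xi^{\top}h=(\xi^{\top}\dot u)\,\varphi(Wx+b)$ is affine. Thus $\xi^{\top}\dot u=0$ and $\xi^{\top}h=0$. For $y\in\ker W$,
\[
h(x+y)-h(x)=u\,\nabla\varphi(Wx+b)^{\top}\dot Wy
\]
is constant in $x$. By \eqref{eq:ess}, $\dot Wy=0$, and so $h(x+y)=h(x)$. The linear part of $h$ is therefore $u\eta^{\top}W$ for some $\eta\in\R^k$, which gives $r-r_0\le k$.

The conditions $\dot u\in\R u$ and $\dot W|_{\ker W}=0$ have codimension $d-1+k(d-k)$. Hence $r\ge r_0\ge d-1+k(d-k)\ge kd+2k-1$, as $d\ge k^2+2k$. The upper bound on $r$ follows by counting weights.
\end{proof}

\subsection{Separating the neurons}

The next lemma adapts \cite[Lemma~3.2]{bc}. We need subspaces from different orbits, because we have no control over how the second derivatives of $\varphi$ differ between neurons.

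\begin{lemma}\label{lem:direct}
Let a compact connected Lie group $G$ act linearly and irreducibly on a real vector space $L$. Let $T_1,\dots,T_N\subseteq L$ be subspaces of dimension at most $t$, with $(N+t-2)\,t<\dim L$. Then the sum $g_1T_1+\dots+g_NT_N$ is direct for Haar-almost every $g\in G^N$.
\end{lemma}

\begin{proof}
Fix a subspace $U$ of dimension at most $t$. For a list $T_1,\dots,T_m$ put $S(g):=\sum_{i\le m}g_iT_i$. The dimensions of $S(g)$ and $U+S(g)$ are ranks of analytic matrix functions on the connected manifold $G^m$. So $\dim(U\cap S(g))$ takes one value almost everywhere. By Fubini's theorem, applied with $U=g_{m+1}T_{m+1}$, it suffices to show that this value is $0$ when $m\le N-1$.

Suppose it is positive. As long as appending a copy of some member of the list increases the value, append that copy. This happens at most $t-1$ times, so we end with a list of length $m\le N+t-2$.

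For this list, each $j$, and almost every $(g,g_j')$, the inclusion $U\cap S(g)\subseteq U\cap(S(g)+g_j'T_j)$ is an equality, since the dimensions agree. The same holds with $g_j$ and $g_j'$ exchanged. Thus replacing $g_j$ by $g_j'$ does not change $U\cap S(g)$. Replacing the coordinates one at a time gives $U\cap S(g)=U\cap S(g')$ for almost every $(g,g')$. Hence the subspace
\[
\{v\in L:\ v\in S(g)\text{ for almost every }g\}
\]
is non-zero. It is $G$-invariant, so it equals $L$. Then $\dim L\le mt\le(N+t-2)t$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sep}
For almost every $\theta$ the following holds. If $h_i$ is a variation of the $i$-th neuron and $\sum_ih_i$ is affine, then every $h_i$ is affine.
\end{lemma}

\begin{proof}
We may assume that all neurons are regular. For a scalar test function $\rho$ define the symmetric matrix
\[
Q_i(\rho):=\int\varphi(W_ix+b_i)\,\nabla^2\rho(x)\,dx .
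\]
Integration along $y\in\ker W_i$ shows that $Q_i(\rho)y=0$. Differentiating this identity with respect to the weights, with $y$ moving smoothly in the kernel, gives $\dot Q_i(\rho)y=-Q_i(\rho)\dot y$. So $Q_i(\rho)$ and $\dot Q_i(\rho)$ both vanish as bilinear forms on $\ker W_i$. Affine maps integrate to zero against $\nabla^2\rho$, so if $\sum_ih_i$ is affine then
\begin{equation}\label{eq:hess}
\sum_i\bigl(\dot u_i\otimes Q_i(\rho)+u_i\otimes\dot Q_i(\rho)\bigr)=0\qquad\text{for every }\rho .
\end{equation}

\emph{Step 1: independent subspaces.} Fix a non-zero radial test function $\rho_0\ge0$. A \emph{bump} is a function $\rho(x)=\rho_0((x-x_0)/\varepsilon)$ with $x_0\in\mathbb{Q}^d\setminus\{0\}$ and rational $\varepsilon>0$. Given a bump, put $H:=x_0^{\perp}$. Let $K_i$ be the space of symmetric bilinear forms on $H$ that vanish on $H\cap\ker W_i$, and set
\[
T_i:=\R^d\otimes Q_i(\rho)|_H+u_i\otimes K_i\ \subseteq\ \R^d\otimes K_i .
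\]
Since $\dim K_i\le k(d-1)$ and $Q_i(\rho)|_H\in K_i$, we have $\dim T_i\le t:=(k+1)(d-1)$. Since $H\cap\ker W_i\neq0$, the Euclidean form is not in $K_i$. Taking traceless parts therefore embeds $T_i$ in $L:=\R^d\otimes\Sym^2_0(H)$.

The group $G:=\mathrm{SO}(d)\times\mathrm{SO}(H)$ acts irreducibly on $L$, because both tensor factors are absolutely irreducible. Moreover, by \eqref{eq:range},
\[
\frac{\dim L}{t}=\frac{d(d^2-d-2)}{(2k+2)(d-1)}\ge\frac{d^2}{2k+2}-1>N+t-2 .
\]
Let $(R,R')\in G$ act on the weights of one neuron by $(u,W,b)\mapsto(Ru,WR'^{-1},b)$, where $R'$ fixes $x_0$. This preserves Lebesgue measure. Since $\rho\circ R'=\rho$, it transforms $T_i$ by $(R,R')$. Lemma~\ref{lem:direct} shows that $\sum_iT_i$ is direct at almost every point of each $G^N$-orbit. By Fubini's theorem it is direct for almost every $\theta$.

There are countably many bumps. So for almost every $\theta$, and for all bumps at once, $\sum_iT_i$ is direct and $H+\ker W_i=\R^d$ for every $i$. Fix such a $\theta$.

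\emph{Step 2: $\dot u_i\in\R u_i$.} Fix $i$. Some bump has $Q_i(\rho)\neq0$. Otherwise the mollifications of $\varphi(W_ix+b_i)$ would have zero Hessian on a dense set, and $\varphi$ would be affine. For this bump $Q_i(\rho)|_H\neq0$, because $H+\ker W_i=\R^d$. Restrict \eqref{eq:hess} to $H$. By directness its $i$-th term vanishes, which forces $\dot u_i\in\R u_i$.

\emph{Step 3: conclusion.} Now $h_i=u_i\psi_i$ with $\psi_i$ scalar. For any test function $\rho$, the form $B_i:=\int\psi_i\nabla^2\rho$ vanishes on $\ker W_i$, and \eqref{eq:hess} reads $\sum_iu_i\otimes B_i=0$. By Step~1, $B_i|_H=0$ for every rational hyperplane $H$. Hence $B_i=0$. So $\psi_i$ has zero distributional Hessian and is affine.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dich}(ii)}

Let $N'$ be the largest integer below $N+d/(2k+2)$. Then $0\le N'-N\le(d-1)/(2k+2)$. Let $\mathcal F$ be the set of MLPs of width $N'$, which includes all narrower ones, and put
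\[
Z:=\{(\theta,M):\ x\mapsto Mx+\MLP_\theta(x)\text{ lies in }\mathcal F\},\qquad M\in\R^{d\times d}.
\]
The set $\mathcal F$ is invariant under invertible linear maps of the output. So the slice of $Z$ at an invertible $M$ is the image of the slice at $I_d$ under an invertible linear map. It therefore suffices to show that $Z$ is null.

Suppose not. Choose $(\theta,M)$ such that all neurons of $\theta$ are regular, Lemma~\ref{lem:sep} holds at $\theta$, and every neighbourhood of $(\theta,M)$ meets $Z$ in positive measure. By Lemma~\ref{lem:sep}, the functions $\dot Mx+\sum_ih_i(x)$ form a space of dimension $d^2+Nr_0$ modulo constants. Lemma~\ref{lem:one} and $kN<d^2/2$ give
\[
d^2+Nr_0\ge d^2-kN+Nr>\frac{d^2}{2}+Nr>(N'-N)r+Nr=N'r .
\]
Put $n:=N'r+1$. A function that integrates to zero against all test functions of mean zero is constant. So there are $n$ vector-valued test functions of mean zero, defining a linear map $\Lambda$ from functions to $\R^n$, such that $(\theta,M)\mapsto\Lambda(Mx+\MLP_\theta)$ is a submersion near the chosen point. It maps $Z$ into $\Lambda(\mathcal F)$. Preimages of null sets under submersions are null, so we reach a contradiction once $\Lambda(\mathcal F)$ is shown to be null.

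Let $Y\subseteq\R^n$ be the image under $\Lambda$ of all single terms $u\,\varphi(Wx+b)$. We claim that $Y$ is covered by countably many Lipschitz images of subsets of $\R^r$.

Near regular weights, enlarge $\Lambda$ by further test functions of mean zero until its composition with the parametrization has rank $r$. This is the largest possible rank, so the rank is locally constant. By the constant rank theorem the image of a neighbourhood is an $r$-dimensional manifold, and the image under $\Lambda$ is a projection of it. Countably many such neighbourhoods cover the regular weights.

The weights with $\rank W<k$ form finitely many manifolds of dimension at most $d+(k-1)(d+1)+k=kd+2k-1\le r$. On them the parametrization is locally Lipschitz, because $\varphi$ is. The weights with $u=0$ give a single point. This proves the claim.

Since $\Lambda$ ignores constants, $\Lambda(\mathcal F)$ is the sum of $N'$ copies of $Y$. It is covered by countably many Lipschitz images of subsets of $\R^{N'r}=\R^{n-1}$, so it is null. \qed

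\subsection{Proof of Proposition~\ref{prop:sharp}}

Since $\omega$ is nondegenerate, $\partial_a\varphi$ is non-constant for $a\ne0$. So $\varphi$ carries no skip.

We use the following result \cite[Theorem~1.1]{bc}. If $X$ is an irreducible invariant cone of dimension $t$ in an irreducible complex representation $L$ of a group, then sums of $N_1$ points of $X$ are Zariski dense in $L$ whenever $N_1\ge\dim L/t+t$.

Take $L=\mathbb{C}^d\otimes\Sym^2\mathbb{C}^d$ with the action of $\mathrm{GL}_d\times\mathrm{GL}_d$, and $X=\{u\otimes Q:\rank Q\le k\}$. This cone consists of the complex quadratic maps $u\,\omega(Wx)$ and has dimension $t=d-1+kd-k(k-1)/2$. So for some $N_1=d^2/(2k+2)+O_k(d)$, the polynomial map $(u_i,W_i)_{i\le N_1}\mapsto\sum_iu_i\,\omega(W_ix)$ is dominant. Its differential is then surjective at a generic complex point, hence at some real point. Thus the quadratic parts of real MLPs of width $N_1$ contain a non-empty open set $\Omega$.

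Since $\varphi(z)-\varphi(-z)=2z_1$, another $2d$ neurons add any linear map. If there are biases, the output bias adds any constant. So for $N\ge N_1+2d$, the set $\A_N$ contains every $\theta$ for which the quadratic part of $\MLP_\theta$ lies in $\Omega$. These weights form a non-empty open set. \qed

\section{Proofs for Section~\ref{sec:exact}}

\subsection{Proof of Proposition~\ref{prop:cond}}

Replacing $z_i$ by $\gamma_iz_i$ and $u_i$ by $u_i/\chi_{\gamma_i}$ adds the left side of \eqref{eq:cond} to the MLP. This proves sufficiency. For necessity we match neurons as in \cite{mk}, using the standard differentiation argument for ridge functions \cite{buhmann} in a form that allows gates.

\begin{lemma}\label{lem:ridge}
Let $a_1,\dots,a_M\in\R^d$ be non-zero and pairwise non-collinear. Let $F_j(x)=A_j(a_j^{\top}x)+B_j(a_j^{\top}x)\,x$ with $A_j,B_j$ continuous. If $\sum_jF_j$ is affine, then each $F_j$ is a polynomial.
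\end{lemma}

\begin{proof}
It is enough to treat $F_1$. For $j\neq1$ choose $y_j\perp a_j$ with $a_1^{\top}y_j=1$, so that $\partial_{y_j}^2F_j=0$. Choose any $y_1$ with $a_1^{\top}y_1=1$. Then $\prod_j\partial_{y_j}^2F_1=0$ as a distribution. In linear coordinates $(s,x')$ with $s=a_1^{\top}x$, write $F_1=A(s)+B(s)x'$. The equation becomes
\[
A^{(2M)}(s)+B^{(2M-1)}(s)\,y'+B^{(2M)}(s)\,x'=0
\]
for a fixed vector $y'$. So $B$ is a polynomial, and then so is $A$.
\end{proof}

Assume \eqref{eq:absorb}. Terms of $\theta'$ with $w_j'=0$ are affine. Group the other terms on both sides by the direction of $w_i$ or $w_j'$. By Lemma~\ref{lem:ridge}, in each group the two sides differ by a polynomial.

The term $u_i\sigma(z_i)m_i$ is not a polynomial. In the gated case this is seen by differentiating along some $y\perp w_i$ with $v_i^{\top}y=1$, which gives $u_i\sigma(z_i)$. So each of the $N$ directions $w_i$ carries a term of $\theta'$. As $\theta'$ has only $N$ terms, each direction carries exactly one and none is left over. After relabeling,
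\[
u_i'\,\sigma(\gamma_iz_i)\,m_i'-u_i\,\sigma(z_i)\,m_i\quad\text{is a polynomial}
\]
for an invertible affine $\gamma_i$, which is linear if there are no biases.

Take a coordinate in which $u_i$ is non-zero, after differentiating along $y$ in the gated case. This shows that $\gamma_i\in\Gamma$. It follows that $\sigma(z_i)R$ is a polynomial, where $R:=\chi_{\gamma_i}u_i'm_i'-u_im_i$ is affine. If $R\neq0$, restriction to a generic line shows that $\sigma$ times a non-zero affine function is a polynomial. By continuity $\sigma$ would be a polynomial. So $R=0$, and the two terms differ by exactly $u_i\Delta_{\gamma_i}(z_i)m_i$. Summing over $i$ gives \eqref{eq:cond}. \qed

\subsection{The symmetries of an activation}

\begin{lemma}\label{lem:sym}
If $\sigma$ is not resonant, then $\Gamma$ is countable. The resonant activations are those listed in \eqref{eq:exp} and \eqref{eq:pow}, and for them \eqref{eq:res} is unique up to a factor. In that case $\Gamma$ consists of the flow $(\gamma^t)_{t\in\R}$ of the vector field $\alpha z+\beta$, possibly together with the maps $\gamma^t\circ\iota$, where $\iota$ is the reflection about $z_0$. Moreover
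\begin{equation}\label{eq:flow}
\Delta_{\gamma^t}(z)=\int_0^t\exp(-p\tau)\,q(\gamma^\tau z)\,d\tau,\qquad
\Delta_{\gamma^t\circ\iota}=\Delta_\iota+\chi_\iota^{-1}\,\Delta_{\gamma^t}\circ\iota .
\end{equation}
\end{lemma}

\begin{proof}
The distributions $\sigma^{(m)}$ are non-zero, and $\Gamma$ is the union over $m$ of the groups $\{\gamma:\sigma^{(m)}\circ\gamma\in\R\sigma^{(m)}\}$. Each is closed in the affine group of $\R$, or in the linear group if there are no biases. If $\Gamma$ is uncountable, one of them is a Lie group of positive dimension and contains the flow of a non-zero field $\alpha z+\beta$. Differentiating along this flow gives $(\alpha z+\beta)\sigma^{(m+1)}=\kappa\sigma^{(m)}$ for some $\kappa$. With $p:=\kappa+m\alpha$, the left side of \eqref{eq:res} has zero $m$-th derivative. So $\sigma$ is resonant.

Now solve \eqref{eq:res}. If $\alpha=0$, normalize $\beta=1$. Then $p\neq0$, since $\sigma$ is not a polynomial, and we get \eqref{eq:exp}. Otherwise normalize $\alpha=1$ and move $z_0:=-\beta$ to the origin. Writing $q=\sum_jq_jz^j$, on each half-line we have
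\[
\sigma(z)=\sum_{j\neq p}\frac{q_j}{j-p}z^j+q_pz^p\log|z|+C_\pm|z|^p ,
\]
where the logarithmic term is absent unless $p$ is a non-negative integer. If $p\le0$, continuity at $0$ makes $\sigma$ a polynomial. So $p>0$ and we get \eqref{eq:pow}. Conversely, both forms satisfy \eqref{eq:res}.

A function of the form \eqref{eq:exp} is smooth, and a non-polynomial function of the form \eqref{eq:pow} fails to be smooth exactly at $z_0$. So $\sigma$ determines $(\alpha,\beta)$ up to a factor. It then determines $p$ and $q$, as it is not a polynomial.

Away from $z_0$, \eqref{eq:res} gives $\frac{d}{dt}\bigl[\exp(-pt)\,\sigma(\gamma^tz)\bigr]=\exp(-pt)\,q(\gamma^tz)$. Hence $\gamma^t\in\Gamma$ and the first formula in \eqref{eq:flow} holds. If $\iota\in\Gamma$, the second follows by substituting $\iota z$ for $z$. There are no other symmetries. In case \eqref{eq:exp} a symmetry must preserve the exponential rate, so it is a translation. In case \eqref{eq:pow} it must fix the singular point $z_0$.
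\end{proof}

\subsection{Sufficiency in Theorem~\ref{thm:threshold}}

Let $\sigma$ be resonant. Let $\PP$ be the space of polynomials on $\R^d$ whose homogeneous components have degrees in $J$, and let $\pi$ be the projection onto $\PP$ that keeps those components. With $n:=\dim\PP$ we have $N^*=dn$. We call the coefficients of $z_i$ and $m_i$ the \emph{input weights}. Two facts are needed.

\begin{enumerate}
\item[(a)] The polynomials $\Delta_{\gamma^t}(z_i)m_i$ and $\Delta_{\gamma^t}(\iota z_i)m_i$ lie in $\PP$, up to a constant if there are biases. Indeed, by \eqref{eq:flow}, $\Delta_{\gamma^t}$ has degree at most $\deg q$, and without biases it involves only the monomials of $q$.
\item[(b)] As the input weights vary, the polynomials $\pi(q(z_i)m_i)$ span $\PP$, and so do the polynomials $\pi(q(\iota z_i)m_i)$. Indeed, scaling $z_i$ isolates $z_i^jm_i$ for each monomial $z^j$ that occurs. In particular $z_i^{j+e}$ lies in the span before projection. These powers span all homogeneous polynomials of degree $j+e$ without biases, and all polynomials of degree at most $j+e$ with biases.
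\end{enumerate}

Suppose $1\in J$ and $N\ge dn$. Then the identity map $\id$ lies in $\R^d\otimes\PP$. Consider
\[
\Psi_\theta:\R^N\to\R^d\otimes\PP,\qquad\Psi_\theta(t):=\sum_iu_i\otimes\pi\bigl(\Delta_{\gamma^{t_i}}(z_i)\,m_i\bigr).
\]
We have $\Psi_\theta(0)=0$, and the partial derivatives at $0$ are $u_i\otimes\pi(q(z_i)m_i)$. By (b), there is $\theta_0$ for which these span $\R^d\otimes\PP$. The implicit function theorem gives $\varepsilon>0$ and a neighbourhood of $\theta_0$ on which $\Psi_\theta(t)=\varepsilon\,\id$ is solvable. Divide $\Wdn$ by $\varepsilon$. By (a), condition \eqref{eq:cond} holds on the resulting open set.

\subsection{Necessity in Theorem~\ref{thm:threshold}}

By Proposition~\ref{prop:cond} and Fubini's theorem, it suffices to fix the input weights outside a null set and show that \eqref{eq:cond} is solvable only for a null set of $\Wdn$.

\paragraph{No resonance, or $1\notin J$.}
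By Lemma~\ref{lem:sym} and (a), the degree-one part of $\Delta_\gamma(z_i)m_i$ takes countably many values as $\gamma$ ranges over $\Gamma$. For each choice of these values, the degree-one part of \eqref{eq:cond} is a linear system in $\Wdn$ that fails at $\Wdn=0$. So $\Wdn$ lies in a countable union of proper affine subspaces.

\paragraph{Resonance with $1\in J$ and $N<dn$.}
There are at most $2^N$ ways to choose a connected component of $\Gamma$ for each neuron. Fix one, and define analytic curves in $\PP$ by
\[
f_i(t):=\pi\bigl(\Delta_{\gamma^t}(z_i)m_i\bigr)\quad\text{or}\quad f_i(t):=\pi\bigl(\Delta_{\gamma^t\circ\iota}(z_i)m_i\bigr)
\]
accordingly. Then \eqref{eq:cond} implies
\begin{equation}\label{eq:curves}
\sum_iu_i\otimes f_i(t_i)=\id\qquad\text{for some }t\in\R^N .
\end{equation}
By \eqref{eq:flow} and (b), $f_i'(0)$ is a polynomial function of the input weights of neuron $i$ whose values span $\PP$. It therefore avoids any given proper subspace almost everywhere. So, outside a null set of input weights, any $n$ or fewer of the vectors $f_i'(0)$ are linearly independent.

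Let $E(t)$ be the span of $f_1(t_1),\dots,f_N(t_N)$. We claim that, for $1\le s\le n$, the set $\{t:\dim E(t)=s\}$ is covered by countably many analytic manifolds of dimension less than $ds$.

For $s=n$, take $\R^N$ itself. Let $s<n$ and $\dim E(t)=s$. Let $K$ be the set of indices $j$ for which the whole curve $f_j$ lies in $E(t)$. The vectors $f_j'(0)$ with $j\in K$ lie in $E(t)$, so $|K|\le s$ and they are independent. Complete them to a basis of $E(t)$ by vectors $f_i(t_i)$ with $i\in I$, where $|I|=s-|K|$. The wedge product $\eta(t_I)$ of this basis is an analytic function of $t_I=(t_i)_{i\in I}$ alone.

For $j\notin K\cup I$, the analytic function $\tau\mapsto f_j(\tau)\wedge\eta(t_I)$ vanishes at $t_j$ but not identically. So one of its coordinates $G_j$ satisfies, for some $\ell_j\ge0$,
\[
\partial_\tau^{\ell_j}G_j(t_I,t_j)=0,\qquad\partial_\tau^{\ell_j+1}G_j(t_I,t_j)\neq0 .
\]
By the implicit function theorem, these conditions for all $j\notin K\cup I$ define a manifold of dimension $|K\cup I|\le s<ds$. There are countably many choices of $K$, $I$, the coordinates and the orders $\ell_j$. This proves the claim.

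At a solution of \eqref{eq:curves} we have $s:=\dim E(t)\ge1$. Choose $s$ indices for which the $f_i(t_i)$ are independent. By Cramer's rule, \eqref{eq:curves} determines the corresponding columns $u_i$ smoothly from $t$ and the other $N-s$ columns. So $\Wdn$ lies in a countable union of smooth images of manifolds of dimension less than $ds+d(N-s)=dN$. This set is null. \qed

\subsection{Proofs of Corollaries~\ref{cor:standard} and~\ref{cor:ae}}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
ReLU, leaky ReLU and $\relu^2$ are positively homogeneous, so $q=0$ and $J=\emptyset$. A smooth resonant activation has the form \eqref{eq:exp} and grows exponentially. ELU is not smooth at $0$, and on the negative half-line it is bounded and non-constant, which no function of the form \eqref{eq:pow} is. In every case Theorem~\ref{thm:threshold} gives measure zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
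The case $N<d^2$ is part of Theorem~\ref{thm:threshold}. Let $N\ge d^2$. For almost every $\theta$, the matrices $u_iw_i^{\top}$ with $i\le d^2$ form a basis of $\R^{d\times d}$. So there is a unique $t\in\R^N$ supported on these indices with
\[
\Wdn\,\diag(t)\,\Wup=I_d .
\]
For $\sigma(z)=z\log|z|$, the map $z\mapsto\exp(t_i)z$ has defect $t_iz$, so \eqref{eq:cond} holds.

For $\sigma(z)=z+|z|^3$, the map $z\mapsto\lambda z$ has defect $(\lambda|\lambda|^{-3}-1)z$. As $\lambda$ ranges over the non-zero reals, the coefficient takes every value except $-1$. Scaling $\Wdn$ scales $t$ inversely, so $t_i=-1$ holds only on a null set. Outside it, \eqref{eq:cond} holds again.
\end{proof}

\end{document}
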